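# Sharp Leverage Ceilings and Covariance Floors in Volume-Sampled Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far a leverage bound can lower the covariance ceiling of volume-sampled least squares. Fix the dimension $d$, a sample size $s>d$, and a coherence bound $\mu$. Over all pools and responses, the supremum of the normalized directional variance is exactly
$$\mathbb E\,\frac1{1+\operatorname{Bin}(s-d,\,1/(\mu d))}.$$
Replicated orthonormal bases approach this value. For leveraged volume sampling, the value at $\mu=1$ is a ceiling on every design, and we classify its equality cases. The proof compares the expected resolvent of a volume-sampled Gram matrix with a scalar binomial resolvent, in Loewner order and with no dimension factor. A finite-pool version is optimal up to a factor that tends to one as leverage decreases and $s-d$ grows. We also prove a covariance floor on each fixed design. At small leverage, Haar designs approach the floor while replicated bases approach the ceiling. These results give the exact worst-case sample size for a directional variance tolerance.

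## 1 Introduction

A ceiling that is sharp over all designs need not be sharp on incoherent ones. Rhee, Byun, and Seo [1] prove that volume sampling $s$ of $m$ rows gives normalized coefficient covariance at most $\alpha I_d$, where $\alpha=(m-s)/(m-d)$. Every design in their contact classification has a row of leverage at least $1/2$. For smaller maximum leverage $\ell=\mu d/m$, their resolvent bound gives a lower ceiling. It shows that $d+\lceil2(1-\tau)\mu d/\tau\rceil$ rows suffice for tolerance $\tau$, with no claim of optimality. We ask which ceiling is optimal at a given leverage, and how far below it any design can lie.

The worst case is the estimation of a mean. Put
$$h(\nu,p)=\int_0^1(1-pt)^\nu\,dt=\frac{1-(1-p)^{\nu+1}}{(\nu+1)p},\qquad \Phi(y)=\int_0^1e^{-yt}\,dt=\frac{1-e^{-y}}y .$$
For integer $\nu$, we have $h(\nu,p)=\mathbb E[1/(1+\operatorname{Bin}(\nu,p))]$. This is the variance of an average of $1+\operatorname{Bin}(\nu,p)$ independent unit-variance observations. Let $T(A,s)$ be the largest normalized directional variance on a design $A$, over all responses. We prove
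$$\sup_{m\ge s}\ \sup_{A:\ \ell\le\mu d/m}T(A,s)=h\Big(s-d,\frac1{\mu d}\Big).$$

**From covariance to a resolvent.** Residual augmentation bounds the covariance through an inverse Gram moment. A monotone coupling replaces the response by one extra row, of norm at most one after rescaling. It then remains to bound a response-free moment $\mathbb E(K+I_d)^{-1}$ from below. The rank-one summands of $K$ do not commute, and the sampling law makes them dependent. We handle both difficulties by a square identity over the bases in the sample. Its test vectors are built degree by degree, and their energies obey the recursion of a scalar binomial variable.

**Main results.** First, Theorem 4.1 gives the exact ceiling above. Theorem 4.2 extends it to importance-weighted volume sampling and classifies contact. Second, Theorem 5.1 retains the pool size. With $\beta=1-\alpha$ and $y=\beta(1/\ell-2)$, every design with $\ell\le1/2$ satisfies
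$$\frac{\alpha}{1+y+\beta}\le T(A,s)\le\alpha\,\frac{1-e^{-y}}y .$$
Third, explicit families show that the floor is optimal and that the ceiling is optimal at small leverage. For small $\tau$, the sufficient oversampling in [1] can therefore be asymptotically halved, and no further reduction is possible.

**Scope and organization.** The design and response are deterministic, and neither general position nor a noise model is assumed. Section 2 introduces the sampling laws, and Section 3 proves the resolvent comparison. Sections 4 and 5 give the ceilings and the floor. Extremal families and sample sizes follow in Sections 6 and 7. The appendix proves one scalar inequality.

### 1.1 Relation to prior work

Unbiasedness, inverse moments, and basis padding are due to Dereziński, Warmuth, and Hsu [3–5]. They also introduced leveraged volume sampling and proved that $O(d\log d+d/\tau)$ samples control its total excess loss. That target is the covariance trace. Our target is the largest eigenvalue, with its exact worst-case value at every size, including sizes below $d\log d$.

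Residual augmentation comes from [1]. In our notation, the maximum-leverage bound there is
$$T(A,s)\le\frac{\alpha}{1+y/\big(2-\frac1{(m-d)\ell}\big)} .\tag{1.1}$$
For large $\mu d$, this is approximately $2\alpha/(2+y)$, compared with our $\alpha\Phi(y)$. Rhee [2] subsequently computed the sharp ridge risk on replicated coordinate designs. For general designs, that paper gives a leverage-dependent ceiling and its contact condition at the leave-one-out size. We show, for least squares, that replicas are extremal among all designs at every size when the pool size is free.

The coupling is Lyons's [6]. The test vectors use Hoeffding's orthogonal decomposition [7], and bounding a resolvent degree by degree is a known method for particle systems [8]. The convexity in Lemma 5.2 is of the local-to-global type studied in [9]; our proof uses the omission predictor of [1]. Tropp's comparison for positive semidefinite sums [10] concerns minimum eigenvalues and a Gaussian reference, with dimension-dependent terms.

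## 2 Sampling laws and residual augmentation

### 2.1 The ordinary law

After whitening, let $A\in\mathbb R^{m\times d}$ satisfy $A^\top A=I_d$. Write $a_i^\top$ for its rows, $\ell_i=\|a_i\|^2$, and $\ell=\max_i\ell_i$. Put
$$n=m-d\ge1,\qquad r=s-d,\qquad \beta=r/n,\qquad\alpha=1-\beta .$$
Subtracting the full fit and normalizing the loss reduces a positive-loss response to a unit vector $z$ with $A^\top z=0$.

Ordinary volume sampling selects an $s$-set $S$ with probability $\det(A_S^\top A_S)/\binom nr$. On its support, define
$$w_S=(A_S^\top A_S)^{-1}A_S^\top z_S,\qquad M_s=\mathbb E\,w_Sw_S^\top,\qquad T(A,s)=\max_z\lambda_{\max}(M_s).$$
A *volume basis* is a sample of size $d$. It contains row $i$ with probability $\ell_i$. We use three standard facts [1, 3].

1. The selected fit is unbiased for the full fit, on every full-rank pool.
2. A sample is a volume basis together with $r$ other rows chosen uniformly. Hence $\mathbb P(i\notin S)=\alpha(1-\ell_i)$.
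3. A volume sample from a volume sample is a volume sample from the original pool.

### 2.2 Two padded laws

Each auxiliary law has parameters $(\nu,p)$ with $0<p<1$, and we put $q=1-p$. Each rescales $(a_i,z_i)$ to $(x_i,\zeta_i)$ with $\|x_i\|\le1$. For a list $S$ of rows, write
$$V_i=x_ix_i^\top,\qquad K_S=\sum_{i\in S}V_i,\qquad w_S=K_S^{-1}\sum_{i\in S}x_i\zeta_i .$$
The law is obtained by tilting a product law by $\det K_S$. Expectation under the product law is denoted $\mathbb E_0$.

**Weighted law.** Let $r\ge1$ and $\kappa>1$. Let $\pi$ be a positive probability vector with $\ell_i\le\kappa\pi_i$. Set $(\nu,p)=(r,1/\kappa)$ and multiply row $i$ by $\sqrt{p/\pi_i}$. The product law draws $s$ independent indices from $\pi$. The choice $\pi_i=\ell_i/d$, $\kappa=d$ is leveraged volume sampling [4].

**Bernoulli law.** Let $0<R\le1/\ell$, set $\nu=R$, and multiply every row by $\sqrt R$. The product law retains each row independently with probability $p$. The tilted law is ordinary volume sampling with random size $d+\operatorname{Bin}(n,p)$.

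By Cauchy–Binet, the weighted sample is, up to order, a volume basis plus $r$ independent draws. The Bernoulli sample is the union of a volume basis and an independent Bernoulli set.

Let $\mathcal G_S$ be the Gram matrix of the augmented rows $(x_i,\zeta_i)$. Cauchy–Binet also shows that the $\mathbb E_0$-mean of a $j\times j$ minor of $\mathcal G_S$ is the corresponding minor of $I_{d+1}$ multiplied by
$$t(t-1)\cdots(t-j+1)\,p^j\quad\text{for $t$ independent draws},\qquad (pR)^j\quad\text{for a Bernoulli set}.\tag{2.1}$$

### 2.3 Augmentation and monotone coupling

Lyons [6, Theorem 6.2] proves that the projection determinantal measures of nested subspaces are stochastically ordered. Equivalently, they admit a coupling by nested sets. Thus a volume basis $C$ of $A$ can be coupled with an index $\iota\notin C$ so that $C\cup\{\iota\}$ is a volume basis of $[A\ z]$. Comparing inclusion probabilities gives $\mathbb P(\iota=i)=z_i^2$.

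Add the same independent padding to both bases. For the weighted law, append $r-1$ draws from $\pi$. For the Bernoulli law, take the union with a Bernoulli set. Let $K_-$ and $K_+$ be the resulting $d\times d$ Gram matrices, built from $C$ and $C\cup\{\iota\}$ respectively.

**Lemma 2.1 (Augmented inverse moment; compare [1]).** *Under either padded law,*
$$\mathbb E\,w_Sw_S^\top\preceq I_d-p\nu\,\mathbb EK_+^{-1}.\tag{2.2}$$

*Proof.* If $K_S\succ0$, block inversion shows that the leading $d\times d$ block of $\operatorname{adj}\mathcal G_S$ is
$$\det(\mathcal G_S)K_S^{-1}+\det(K_S)w_Sw_S^\top .$$
This extends to singular $\mathcal G_S$ by continuity in its last diagonal entry. If $K_S$ is singular, both determinants vanish and the block is positive semidefinite.

Take $\mathbb E_0$ and divide by $\mathbb E_0\det K_S$. By (2.1), the block contributes $I_d$, and $\mathbb E_0\det\mathcal G_S/\mathbb E_0\det K_S=p\nu$. Tilting by $\det\mathcal G_S$ gives $K_S$ the law of $K_+$. ∎

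## 3 A binomial comparison for the resolvent

**Theorem 3.1 (Resolvent comparison).** *Under either padded law,*
$$\boxed{\,I_d-p\nu\,\mathbb E(K_-+I_d)^{-1}\preceq h(\nu,p)\,I_d.\,}\tag{3.1}$$

The two cases share a deterministic identity and a scalar recursion. Fix a unit vector $v$ throughout.

### 3.1 A square identity over bases

Fix a list $S$ and put $K=K_S$. The letters $C$ and $F$ range over sets of $d$ and $d-1$ positions in the list. Write $D_F=\operatorname{adj}K_F\succeq0$, with $D_\varnothing=1$ when $d=1$, and write $\|u\|_D^2=u^\top Du$. Given arbitrary vectors $U_C\in\mathbb R^d$, define
$$\rho_F=v-\sum_{i\in S\setminus F}V_iU_{F+i},\qquad \mathcal E=\sum_C\det(K_C)\|U_C\|^2+\sum_F\|\rho_F\|_{D_F}^2 .$$

**Lemma 3.2 (Square identity).** *With $g=(K+I_d)^{-1}v$,*
$$\mathcal E=v^\top\operatorname{adj}(K)g+\sum_C\det(K_C)\|U_C-g\|^2+\sum_F\|\rho_F-g\|_{D_F}^2 .\tag{3.2}$$

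*Proof.* Cauchy–Binet gives $\sum_C\det K_C=\det K$ and $\sum_FD_F=\operatorname{adj}K$. Since $D_FK_F=0$, we have $D_Fx_i=0$ for $i\in F$. Consequently,
$$\sum_{i\in C}D_{C-i}V_i=\operatorname{adj}(K_C)K_C=\det(K_C)I_d .$$
It follows that
$$\sum_C\det(K_C)U_C+\sum_FD_F\rho_F=\operatorname{adj}(K)v .$$
Also $\det(K)g+\operatorname{adj}(K)g=\operatorname{adj}(K)v$. Expanding the two sums of squares in (3.2) therefore gives $\mathcal E-g^\top\operatorname{adj}(K)v$. ∎

Apply the lemma to $s-1$ independent draws in the weighted case, and to a Bernoulli set in the other case. By (2.1), there is $Z>0$ with $\mathbb E_0\operatorname{adj}K=ZI_d$ and $\mathbb E_0\det K=p\nu Z$. Tilting by $\det K$ gives the law of $K_-$. Since
$$\operatorname{adj}(K)(K+I_d)^{-1}=\operatorname{adj}K-\det(K)(K+I_d)^{-1},$$
we obtain
$$1-p\nu\,v^\top\mathbb E(K_-+I_d)^{-1}v\le\mathbb E_0\mathcal E/Z .\tag{3.3}$$
It remains to choose the vectors $U_C$ so that the right side is at most $h(\nu,p)$.

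### 3.2 The scalar recursion

**Lemma 3.3 (Binomial energy recursion).** *Let $\nu>0$ and $j_*=\lceil\nu\rceil$. There are numbers $t_0,\dots,t_{j_*-1}$, depending only on $(\nu,p)$, with the following property. If $N_0=1$, $N_j\ge0$, and*
$$N_{j+1}\le\frac{q(j+1)t_j^2}{p(\nu-j)}N_j\qquad(j<j_*),\tag{3.4}$$
*then*
$$\sum_{j<j_*}\Big[\frac{t_j^2}{p(\nu-j)}+(1-t_j)^2\Big]N_j+N_{j_*}\le h(\nu,p).\tag{3.5}$$

*Proof.* Define the positive integrals
$$P_j=\int_0^1t^j(1-pt)^{\nu-j}dt,\qquad Q_j=\int_0^1(1-t)t^j(1-pt)^{\nu-j-1}dt .$$
The identity $1-pt=(1-t)+qt$ gives $P_j=Q_j+qP_{j+1}$. Integrating the derivative of $(1-t)t^j(1-pt)^{\nu-j}$ gives
$$P_j+p(\nu-j)Q_j=\begin{cases}1,&j=0,\\ jQ_{j-1},&j\ge1.\end{cases}$$
Put $h_j=P_j/[P_j+p(\nu-j)Q_j]>0$. Then $h_0=h(\nu,p)$, $h_{j_*}\ge1$, and $1+q(j+1)h_{j+1}=P_j/Q_j$.

For $j<j_*$, choose $t_j=1-h_j$. This gives
$$\frac{t_j^2\,[1+q(j+1)h_{j+1}]}{p(\nu-j)}+(1-t_j)^2=t_jh_j+h_j^2=h_j .$$
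By (3.4), the $j$th summand in (3.5) is at most $h_jN_j-h_{j+1}N_{j+1}$. The sum telescopes. ∎

Below we set $t_j=0$ for $j\ge j_*$.

### 3.3 Proof for the weighted law

Here $\nu=r$ and the list has $d+r-1$ positions. Each draw satisfies $\mathbb E_0V_i=pI_d$. Since $V_i^2\preceq V_i$,
$$\mathbb E_0(pI_d-V_i)^2\preceq pqI_d.\tag{3.6}$$
For a set $J$ of $j\le r$ positions, define recursively
$$\eta_\varnothing=v,\qquad u_J=\frac{t_j}{p(r-j)}\eta_J\quad(j<r),\qquad \eta_J=\sum_{i\in J}(pI_d-V_i)u_{J-i}\quad(j\ge1).$$
By induction, $\eta_J$ depends only on the draws in $J$ and has conditional mean zero in each of them. Vectors with different index sets are therefore orthogonal in $L^2$.

Take $U_C=\sum_{J\cap C=\varnothing}u_J$. There are $r$ positions outside $F$. Writing $V_i=pI_d-(pI_d-V_i)$ and collecting terms gives
$$\rho_F=\sum_{J\cap F=\varnothing}(1-t_{|J|})\eta_J .$$
The vector $U_C$ is independent of $K_C$. The vector $\rho_F$ is independent of $D_F$, whose mean is a multiple of $I_d$. By exchangeability, for any fixed $C$ and $F$,
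$$\mathbb E_0\mathcal E/Z=pr\,\mathbb E_0\|U_C\|^2+\mathbb E_0\|\rho_F\|^2 .$$
Put $N_j=\binom rj\mathbb E_0\|\eta_J\|^2$ for $|J|=j$. Orthogonality and $r\binom{r-1}j=(r-j)\binom rj$ identify this expression with the left side of (3.5).

The triangle inequality in $L^2$, independence, and (3.6) give
$$N_{j+1}\le\binom r{j+1}(j+1)^2pq\,\mathbb E_0\|u_J\|^2=\frac{q(j+1)t_j^2}{p(r-j)}N_j .$$
Lemma 3.3 and (3.3) prove (3.1). ∎

### 3.4 Proof for the Bernoulli law

Here $\nu=R$. Let $\omega_i$ be the inclusion indicators. For $J\subseteq[m]$ with $|J|=j$, put
$$\chi_J=\prod_{i\in J}(1-\omega_i/p),\qquad G_J=\sum_{i\in[m]\setminus J}V_i\succeq(R-j)I_d .$$
The $\chi_J$ are orthogonal, with $\mathbb E_0\chi_J^2=(q/p)^j$. Define deterministic vectors by
$$\eta_\varnothing=v,\qquad u_J=\frac{t_j}pG_J^{-1}\eta_J\quad(j<R),\qquad\eta_J=p\sum_{i\in J}V_iu_{J-i}\quad(j\ge1),$$
with $u_J=0$ for $j\ge R$.

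Take $U_C=\sum_{J\cap C=\varnothing}\chi_Ju_J$. Using $\omega_i=p(1-\chi_{\{i\}})$, and $D_FV_i=0$ for $i\in F$, we get
$$D_F\rho_F=D_F\sum_{J\cap F=\varnothing}(1-t_{|J|})\chi_J\eta_J .$$
The events $C\subseteq S$ and $F\subseteq S$ are independent of the characters in the corresponding sums. Orthogonality and Cauchy–Binet on $[m]\setminus J$ now give
$$\frac{\mathbb E_0\mathcal E}Z=R^{1-d}\sum_J(q/p)^{|J|}\Big[p\det(G_J)\|u_J\|^2+(1-t_{|J|})^2\|\eta_J\|_{\operatorname{adj}G_J}^2\Big].\tag{3.7}$$
Set $N_j=R^{1-d}(q/p)^j\sum_{|J|=j}\|\eta_J\|^2_{\operatorname{adj}G_J}$. Then $N_0=1$, and $N_j=0$ for $j>j_*$. For $j<R$,
$$\det(G_J)\,u_J^\top G_Ju_J=(t_j/p)^2\|\eta_J\|^2_{\operatorname{adj}G_J}.\tag{3.8}$$
Since $G_J\succeq(R-j)I_d$, the expression (3.7) is at most the left side of (3.5).

To verify the recursion, note that $\det(G_J+tV_i)$ is affine in $t$. Hence, for $i\notin J$ and $j<R$,
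$$x_i^\top\operatorname{adj}(G_{J+i})x_i=x_i^\top\operatorname{adj}(G_J)x_i\le\frac{\det G_J}{R-j}.$$
Apply Cauchy–Schwarz to the $j+1$ terms defining each $\eta_{J'}$:
$$\sum_{|J'|=j+1}\|\eta_{J'}\|^2_{\operatorname{adj}G_{J'}}\le\frac{(j+1)p^2}{R-j}\sum_{|J|=j}\det(G_J)\sum_{i\notin J}(x_i^\top u_J)^2 .$$
The inner sum is $u_J^\top G_Ju_J$, so (3.8) gives (3.4). This completes the proof of Theorem 3.1. ∎

## 4 The exact ceiling and its contact directions

**Theorem 4.1 (Exact ceiling at fixed coherence).** *For all integers $s>d\ge1$ and every real $\kappa\ge d$,*
$$\boxed{\ \sup\{T(A,s):m\ge s,\ m\ell\le\kappa\}=h(r,1/\kappa)=\frac\kappa{r+1}\Big[1-\Big(1-\frac1\kappa\Big)^{r+1}\Big].\ }$$

We first treat the weighted law, where the ceiling is attained.

### 4.1 Weighted sampling and contact

**Theorem 4.2 (Weighted ceiling and contact classification).** *Under the weighted law, $M_s^\pi=\mathbb E\,w_Sw_S^\top$ satisfies*
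$$M_s^\pi\preceq h(r,1/\kappa)I_d .$$
*A unit vector $v$ attains equality if and only if both of the following hold.*

1. *Every $x_i$ is equal to $\pm v$ or orthogonal to $v$.*
2. *The residual $z$ is supported on the rows with $x_i=\pm v$.*

*In particular, the contact space has dimension at most one and is the same for every $s>d$.*

*Proof.* The coupling gives $K_+=K_-+V_\iota\preceq K_-+I_d$. Lemma 2.1 and Theorem 3.1 therefore yield
$$M_s^\pi\preceq I_d-pr\,\mathbb EK_+^{-1}\preceq I_d-pr\,\mathbb E(K_-+I_d)^{-1}\preceq h(r,p)I_d .\tag{4.1}$$

Suppose that both conditions hold. Change signs so that the rows not orthogonal to $v$ equal $v$, and call their index set $H$. Then $\pi(H)=p$. Under $\pi(\cdot\mid H)$, the response $\zeta_i$ has mean zero and variance one. A volume basis has exactly one row in $H$, with this conditional law. Thus $v^\top w_S$ averages $1+\operatorname{Bin}(r,p)$ independent such responses, and its variance is $h(r,p)$.

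Conversely, suppose that $v$ attains equality, and fix $i$ with $z_i\ne0$. With positive probability, $\iota=i$ and all $r-1$ padding draws equal $i$. Fix such an outcome and put $g=(K_-+I_d)^{-1}v$. Then
$$v^\top K_+^{-1}v\ge2v^\top g-g^\top K_+g=v^\top g+g^\top(I_d-V_i)g .$$
Equality in the middle step of (4.1) forces $\|x_i\|=1$ and $g\parallel x_i$.

Equality in the last step forces every square in (3.2) to vanish almost surely. The vector $U_C$ depends only on the padding draws. Hence this same $g$ satisfies
$$\big(K_C+(r-1)V_i+I_d\big)g=v\quad\text{for every basis }C.\tag{4.2}$$
In particular, $K_Cx_i$ does not depend on $C$. For a volume basis,
$$\mathbb EK_C=\sum_j\ell_jV_j=\sum_j\|x_j\|^2a_ja_j^\top\preceq I_d .$$
Therefore $x_i^\top K_Cx_i\le1$ for every basis.

If $C$ contains $i$, its other rows must now be orthogonal to $x_i$. This gives $K_Cx_i=x_i$, and (4.2) gives $x_i=\pm v$. Every row not parallel to $x_i$ belongs to such a basis, so it is orthogonal to $v$. A nonzero row $cx_i$ can replace $x_i$ in the basis, and constancy of $K_Cx_i$ gives $c^2=1$. ∎

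### 4.2 Transfer to the ordinary law

**Lemma 4.3 (Removing replacement).** *If $\pi$ is uniform and $d<s\le m$, then $M_s\preceq M_s^\pi$.*

*Proof.* Draw $s$ independent uniform indices, and complete their distinct values uniformly to an $s$-set $S$. Then $S$ is uniform. Given $S$, the multiplicities of its elements are exchangeable, with a law that does not depend on $S$. Let $\Omega$ be their diagonal matrix. Cauchy–Binet gives a constant $c>0$ such that
$$\mathbb E_0[\det(A_S^\top\Omega Y_S)\mid S]=c\det(A_S^\top Y_S)\qquad(Y\in\mathbb R^{m\times d}).$$
Taking $Y=A$ shows that the determinant tilt gives $S$ the ordinary law.

Next let $Y$ be $A$ with one column replaced by $z$. These determinants are the Cramer numerators, and they vanish when $A_S^\top\Omega A_S$ is singular. Under the tilted law, the weighted fit therefore has conditional mean equal to the ordinary fit on $S$. Conditional Jensen proves the claim. ∎

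### 4.3 A sharp replicated-basis construction

For an integer $R\ge2$ and $m\ge Rd$, let $A^{R,m}$ contain $R$ copies of each row $e_j^\top/\sqrt R$ and $m-Rd$ zero rows. Its maximum leverage is $1/R$.

**Proposition 4.4 (Exact replica covariance).** *Let $d<s<m$, and let $z$ be a unit zero-sum vector supported on the first block of $A^{R,m}$. Then*
$$e_1^\top M_se_1=\frac{m-s}{(R-1)(r+1)}\left[1-\frac{\binom{n-R+1}{r+1}}{\binom n{r+1}}\right].\tag{4.3}$$

*Proof.* By basis padding, the sample has $j+1$ rows in the first block with probability $\binom{R-1}j\binom{n-R+1}{r-j}/\binom nr$. Given their number, these rows are uniform. The first fitted coefficient is $\sqrt R$ times their mean response, so it has mean zero and variance
$$\frac{R-1-j}{(R-1)(j+1)}.$$
Use $\frac{R-1-j}{j+1}\binom{R-1}j=\binom{R-1}{j+1}$ and sum by Vandermonde's identity. ∎

*Proof of Theorem 4.1.* Theorem 4.2 and Lemma 4.3 give the upper bound for $\kappa>1$. Letting $\kappa\downarrow1$ covers the remaining case. For the lower bound, take $m=\lfloor R\kappa\rfloor$ and let $R\to\infty$. These designs satisfy $m\ell\le\kappa$, and (4.3) converges to $h(r,1/\kappa)$. ∎

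## 5 The finite-pool ceiling and the covariance floor

Theorem 4.1 optimizes over the pool size. When a substantial fraction of a fixed pool is selected, the bound should retain the factor $\alpha$.

**Theorem 5.1 (Two-sided leverage bounds).** *Let $d<s<m$ and $\ell\le1/2$. Put $R=1/\ell$, which need not be an integer, and $y=\beta(R-2)$. Then*
$$\boxed{\ \frac\alpha{1+y+\beta}\le T(A,s)\le\alpha\,\Phi(y).\ }\tag{5.1}$$
*The ratio of the two bounds is at most $4/[3(1-\ell)]$.*

At $\ell=1/2$, the upper bound is the universal ceiling $\alpha$ of [1].

### 5.1 Convexity across sample sizes

**Lemma 5.2 (Size convexity).** *The sequence $(M_s)_{d\le s\le m}$ is convex in Loewner order.*

*Proof.* Condition on a volume sample of size $s+1$, and use nesting, unbiasedness, and total covariance. It then suffices to prove $M_{m-2}\succeq2M_{m-1}$ for every full-rank pool with $n\ge2$.

Let $P=I_m-AA^\top$. The ordered omitted pair $(i,j)$ has probability $(P_{ii}P_{jj}-P_{ij}^2)/[n(n-1)]$. Put $f=v^\top w_S$. Let $f_i$ be the corresponding coefficient after omitting only row $i$, with $f_i=0$ if $P_{ii}=0$. Unbiasedness gives $\mathbb E[f\mid i]=f_i$ and $\sum_iP_{ii}f_i=0$. By the Schur product theorem,
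$$\mathbb E f_if_j=-\frac{\sum_{a,b}P_{ab}^2f_af_b}{n(n-1)}\le0 .$$
Thus $0\le\mathbb E(f-f_i-f_j)^2\le\mathbb Ef^2-2\mathbb Ef_i^2$. ∎

The Bernoulli law with $p=\beta$ has mean size $s$. Convexity and Lemma 2.1 give, for every admissible scale $R$,
$$M_s\preceq I_d-pR\,\mathbb EK_+^{-1}.\tag{5.2}$$

### 5.2 Proof of Theorem 5.1

**The ceiling.** Use the Bernoulli law with $p=\beta$ and $R=1/\ell$. Independently of $K_+$, the padding contains $\iota$ with probability $p$. In that case $K_-=K_+$. Otherwise $K_-+I_d\succeq K_+$. Therefore
$$\mathbb E(K_-+I_d)^{-1}\preceq q\,\mathbb EK_+^{-1}+p\,\mathbb E(K_++I_d)^{-1}.$$
Fix a unit vector $v$ and put $\psi=v^\top\mathbb EK_+^{-1}v$. Concavity of $t/(1+t)$, applied to the averaged spectral measure of $K_+^{-1}$ at $v$, gives
$$v^\top\mathbb E(K_++I_d)^{-1}v\le\frac\psi{1+\psi}.$$
By Theorem 3.1,
$$1-pR\Big(q\psi+\frac{p\psi}{1+\psi}\Big)\le h(R,p).\tag{5.3}$$
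Lemma A.1 shows that (5.3) implies $1-pR\psi\le q\Phi(y)$. Now apply (5.2).

**The floor.** Choose a row $i$ of leverage $\ell$, and let the response be its indicator. The full fit is $a_i$ and the loss is $1-\ell$. In direction $a_i/\sqrt\ell$, the selected fit has mean $\sqrt\ell$. It vanishes unless $i\in S$, an event of probability $\beta+\alpha\ell$. By Cauchy–Schwarz, its second moment is at least $\ell/(\beta+\alpha\ell)$. Hence
$$T(A,s)\ge\frac1{1-\ell}\Big(\frac\ell{\beta+\alpha\ell}-\ell\Big)=\frac{\alpha\ell}{\beta+\alpha\ell}=\frac\alpha{1+y+\beta}.$$

**The ratio.** We have $(1+y+\beta)/(1+y)\le1/(1-\ell)$. The function $(1+y)\Phi(y)$ tends to one at zero and at infinity. At a critical point, $e^y=1+y+y^2$, and its value is $1+y/(1+y+y^2)\le4/3$. ∎

## 6 Extremal families and limits of leverage control

### 6.1 Sharpness of both finite-pool bounds

**Proposition 6.1 (Near-attainment of both bounds).**

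1. *For every integer $R\ge3$, $m\ge Rd$, and $d<s<m$,*
$$T(A^{R,m},s)\ge\frac{R-2}{R-1}\cdot\frac r{r+1}\cdot\alpha\Phi(y).$$
2. *For each $0<\ell\le1/2$ and each limiting fraction $\beta\in(0,1)$, a sequence of designs with maximum leverage $\ell$ approaches the floor in (5.1).*

*Proof.* The binomial ratio in (4.3) is the probability that a uniform $(r+1)$-subset of $[n]$ misses $R-1$ given points. It is at most $\alpha^{R-1}\le e^{-y}$. Since $\alpha/y=(m-s)/[r(R-2)]$, the first claim follows.

For the second, take $d=1$, $a_1^2=\ell$, and $a_i^2=(1-\ell)/n$ for $i>1$. Under the Bernoulli law at scale one, the augmented basis has two rows, so $\mathbb EK_+\le\beta+\alpha\ell+2/n$ for every residual. Jensen's inequality and (5.2) give
$$T(A,s)\le1-\frac{\beta}{\beta+\alpha\ell+2/n}.$$
Let $n\to\infty$. ∎

The augmented moment bounds of [1] remain separated from the optimal ceiling even when evaluated exactly on the extremal design. Fix $r$, take $m=\lfloor R\kappa\rfloor$, and use the residual of Proposition 4.4. Under the fixed-size augmented law, the number of selected rows in the first block converges to $X=2+\operatorname{Bin}(r-1,1/\kappa)$. The true variance tends to $1-(r/\kappa)\mathbb E[1/X]$. The response-aware resolvent bound tends to
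$$1-\frac{r/\kappa}{\mathbb EX}=\frac{2\kappa-1}{2\kappa-1+r}.$$
Its second-moment correction is $O(\beta)$ in this direction, so it vanishes in the limit.

### 6.2 Flat leverage near the floor

The floor construction above has one heavy row. At small leverage, the floor is also approached by designs whose leverages are nearly equal.

**Proposition 6.2 (Haar designs).** *Let $A$ be uniformly distributed over $m\times d$ matrices with orthonormal columns. Let $d\to\infty$ with $m/d\to R>2$ and $r/n\to\beta\in(0,1)$. With probability tending to one, $\max_i|\ell_i-1/R|=o(1)$ and*
$$T(A,s)\le\frac\alpha{1+\beta(R-2)}+o(1).$$

*Proof.* Represent $A$ as a whitened Gaussian matrix. We use three standard Wishart facts [11, Chapter 3], for a fixed set $S$ of $t$ rows and $K_S=A_S^\top A_S$.

- Each $\ell_i$ has law $\operatorname{Beta}(d/2,n/2)$.
- For $t\ge d$ and $i\notin S$, the quantity $a_i^\top K_S^{-1}a_i$ is distributed as a ratio $\chi_d^2/\chi^2_{t-d+1}$ of independent variables.
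- For $t\ge d-1$, a diagonal entry of $\operatorname{adj}K_S$ is distributed as a product of independent $\operatorname{Beta}((t-j)/2,(m-t)/2)$ variables, $0\le j\le d-2$. The factors equal one when $t=m$.

The first fact and a union bound prove the leverage statement. By the third, a diagonal entry has mean $\binom t{d-1}/\binom m{d-1}$. Its second moment is at most its squared mean times $\prod_j(1+2/(t-j))\le(m+2)^2$.

Fix $\lambda>1/[\beta(R-1)]$. Call $S$ *good* if $K_S\succ0$ and $a_i^\top K_S^{-1}a_i\le\lambda$ for all $i\notin S$. On a good set, $K_S^{-1}\preceq(1+\lambda)K_{S+i}^{-1}$. Use the Bernoulli law at scale one, with $p=r/n$, and put
$$\delta(A)=p^{1-d}\,\mathbb E_0\big[\mathbf 1_{\rm bad}\operatorname{tr}\operatorname{adj}K_S\big].$$
Equation (2.1) and the coupling give, for every residual,
$$(1-\delta(A))I_d\preceq p\,\mathbb E[\mathbf 1_{\rm good}K_-^{-1}]\preceq(1+q\lambda)\,p\,\mathbb EK_+^{-1}.$$
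By (5.2), $T(A,s)\le1-(1-\delta(A))/(1+q\lambda)$.

Averaging over $A$ and applying Cauchy–Schwarz yields
$$\mathbb E\,\delta(A)\le d(m+2)\,\mathbb E_t\sqrt{\mathbb P_A([t]\text{ is bad})},\qquad t\sim d-1+\operatorname{Bin}(n+1,p).$$
Binomial and chi-squared tail bounds, with a union bound over $i$, make the last expectation exponentially small in $d$. Hence $\delta(A)\to0$ in probability. Let $\lambda\downarrow1/[\beta(R-1)]$. ∎

For integer $R$, these designs and $A^{R,Rd}$ have asymptotically identical leverage vectors. When $R$ is large, their values of $T/\alpha$ are close to $1/(1+y)$ and $\Phi(y)$, respectively. Thus the gap between the bounds in (5.1) is realized even among designs with nearly constant leverage.

## 7 Consequences for sample size

**Corollary 7.1 (Exact worst-case size).** *Fix $\mu\ge1$ and $0<\tau<1$. The least $s$ for which $T(A,s)\le\tau$ on every pool with $m\ge s$ and $\ell\le\mu d/m$ is*
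$$s_*=d+\min\{r\ge1:h(r,1/(\mu d))\le\tau\}<d+\frac{\mu d}\tau .$$
*As $\mu d\to\infty$, we have $(s_*-d)/(\mu d)\to y_\tau$, where $\Phi(y_\tau)=\tau$. For leveraged volume sampling over all designs without zero rows, the same formulas hold with $\mu=1$.*

*Proof.* The formula follows from Theorems 4.1 and 4.2. Rank size does not suffice, since replicas have variance one there. The strict inequality follows from $h(r,1/\kappa)\le\kappa/(r+1)$. Finally, $h$ decreases in $r$, and $h(r,1/\kappa)\to\Phi(y)$ when $\kappa\to\infty$ and $r/\kappa\to y$. ∎

As $\tau\to0$, we have $y_\tau\sim1/\tau$, while the sufficient coefficient in [1] is $2(1-\tau)/\tau$.

For a whitened query metric $\Xi\succeq0$ and full loss $L^*$, the expected query-loss excess is $L^*\operatorname{tr}(\Xi M_s)$ [1]. Each ceiling above, multiplied by $L^*\operatorname{tr}\Xi$, bounds this excess. A single query row already realizes the corresponding sharpness statement.

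## 8 Discussion

At fixed coherence, no arrangement of the rows gives more directional variance than a large replicated basis. On a fixed pool with small leverage, the maximum leverage determines the response-uniform variance within a factor of at most $4/[3(1-\ell)]$. The remaining variation is geometric: replicated and Haar designs approach opposite ends of the range.

Two questions are not settled here. The exact supremum at a prescribed pool size is determined only up to the factor in Proposition 6.1, and (1.1) can be smaller than our finite-pool ceiling when $\mu d$ is small. Our bounds are also sharp for individual directions only. They do not give the optimal bound on the covariance trace.

## Appendix A. A scalar inequality

**Lemma A.1.** *Let $0<p<1$, $q=1-p$, $R\ge2$, and $y=p(R-2)$. If $\psi\ge0$ satisfies (5.3), then $1-pR\psi\le q\Phi(y)$.*

*Proof.* Put
$$\xi=pR=y+2p,\qquad c=\Phi(y),\qquad\varepsilon=e^{-y}=1-yc,\qquad b=1-qc .$$
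The left side of (5.3) strictly decreases in $\psi$. It therefore suffices to show that its value at $\psi=b/\xi$ is at least $h(R,p)$. The difference is
$$\Delta=1-\frac{b(\xi+qb)}{\xi+b}-\frac{1-q^{R+1}}{\xi+p}.$$
By continuity, assume $y>0$. Expanding and substituting $yc=1-\varepsilon$ gives
$$\frac{(\xi+p)(\xi+b)}q\,\Delta=(q^R-\varepsilon)(\xi+b)+p\big[c(4+q-3q^2c)-\varepsilon(1+qc)\big].\tag{A.1}$$
Since $-\log q\le p+p^2/(2q)$,
$$q^R=q^2q^{y/p}\ge\varepsilon(q^2-pqy/2).$$
Thus $q^R-\varepsilon\ge-p\varepsilon(1+q+qy/2)$.

Put $\Gamma=c/\varepsilon=(e^y-1)/y$ and use $\xi+b=y+3-q(2+c)$. The right side of (A.1) is then at least $p\varepsilon(p^2\lambda_0+pq\lambda_1+q^2\lambda_2)$, where
$$\begin{aligned}\lambda_0&=4\Gamma-4-y,\\ \lambda_1&=9\Gamma-9-\tfrac92y-\tfrac12y^2,\\ \lambda_2&=5\Gamma-3-\tfrac52y-\tfrac12y^2+(1+\tfrac y2)c-3c\Gamma .\end{aligned}$$
The first two coefficients are nonnegative because $\Gamma\ge1+y/2+y^2/6$. For the third, set
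$$W(y)=y^2e^y\lambda_2=(5y-3)e^{2y}+\big(6-4y-\tfrac52y^2-\tfrac52y^3-\tfrac12y^4\big)e^y-\big(3+y+\tfrac12y^2\big).$$
Direct differentiation gives $W(0)=W'(0)=W''(0)=0$ and
$$e^{-y}W'''(y)=(36+40y)e^y-\big(36+76y+43y^2+\tfrac{17}2y^3+\tfrac12y^4\big).$$
The exponential series gives $(36+40y)e^y\ge36+76y+58y^2+26y^3+8y^4$. Hence $W'''\ge0$ on $[0,\infty)$, so $\lambda_2\ge0$ and $\Delta\ge0$. ∎
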